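# What the Single-Class SVM Estimates in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imagine training a single-class support vector machine with a Gaussian kernel on $\ell$ points in $\mathbb R^N$, where $N$ is large. Which region comes out, and how large must $\ell$ be before a test point falls outside it with the requested probability $\nu$?

We show that the region is asymptotically a sublevel set of the Sinkhorn potential $T$ of the data distribution, the function which rescales the kernel to be doubly stochastic. For a fixed kernel width and every growth rate of $\ell$, the false alarm rate is $\max\{\nu,P(T>\frac12\ln\ell)\}+o(1)$. The critical sample size is thus exponential, with the entropic cost of transporting the distribution to itself as exponent. This holds for bounded non-atomic i.i.d. coordinates and for all well-conditioned log-concave distributions.

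For i.i.d. coordinates we also solve the problem for growing widths. The critical sample size can then drop to order $\sqrt N$. However, with a subexponential sample the region is asymptotically a Euclidean ball, whatever the width.

**Keywords.** Support Vector Machines, Novelty Detection, High-Dimensional Asymptotics, Entropic Optimal Transport, Typical Sets

## 1 Introduction

The single-class SVM of Schölkopf et al. (2001) was designed to find a small region containing a fraction $1-\nu$ of a high-dimensional distribution. Classical estimators measure smallness by volume. The SVM uses the norm of a weight vector $w$ instead, which makes the problem tractable.

For volume, the high-dimensional picture is well understood. As recalled in Appendix A of that paper, the smallest set containing most of a product distribution has essentially the volume of the typical set, which is determined by the differential entropy. We ask what replaces this picture for the SVM itself.

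The answer comes from entropic optimal transport. The negative log-density is replaced by twice the Sinkhorn potential, and the entropy by the cost of transporting the distribution to itself. These determine the region, the support vectors (SVs) and the amount of data required.

Sec. 2 reviews related work, and Sec. 3 introduces the algorithm and the potential. The results are stated in Sec. 4, illustrated in Sec. 5 and discussed in Sec. 6. Proofs are in the appendices.

## 2 Previous Work

The asymptotic theory of the single-class SVM, and of the equivalent ball algorithm of Tax and Duin (1999), has dealt with fixed dimension. The $\nu$-property of Schölkopf et al. (2001) concerns the limit $\ell\to\infty$ for a fixed distribution, as do the SV counts of Steinwart (2003) for classification. Vert and Vert (2006) let the width shrink and obtained consistent estimates of density level sets. Thomas et al. (2015) addressed finite-sample miscalibration by choosing the offset on held-out data.

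In growing dimension, El Karoui (2010) linearized kernel matrices when $\ell$ and the width are proportional to $N$. Hsu et al. (2021) and Ardeshir et al. (2021) determined when every training point of a linear classifier becomes an SV. Closest to our setting, Biroli and Mézard (2024) found phase transitions for the Parzen windows estimator with exponentially many samples. That estimator is the case $\nu=1$, where all weights are equal and nothing is optimized.

Feydy et al. (2019) expressed the entropic self-transport cost through a kernel norm, and Lavenant et al. (2024) studied the unit vector that we call $\psi$. The same minimization over self-couplings occurs in the expurgated exponent of channel coding (Csiszár and Körner, 1981). Our proofs use reverse hypercontractivity (Mossel et al., 2013), which Liu et al. (2019) applied to second-order coding theorems. They also use a Harnack inequality in the style of Wang (1997) and a covariance argument of Chewi and Pooladian (2023).

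To our knowledge, neither the region nor the critical sample size of the single-class SVM has been determined in growing dimension. For a fixed width, this requires the logarithm of the kernel expansion, a quantity of order $N$, to accuracy $o(\sqrt N)$, with weights that depend on the entire sample.

## 3 The Algorithm and the Potential

Let $X_1,\dots,X_\ell$ be drawn independently from a non-atomic distribution $P$ on $\mathbb R^N$, and fix $\nu\in(0,1)$. The kernel is
$$k(x,y)=e^{-\|x-y\|^2/c}=(\Phi(x)\cdot\Phi(y)),$$
where $\Phi(x)$ is the unit vector in $L^2(\mathbb R^N)$ proportional to $z\mapsto e^{-2\|x-z\|^2/c}$. The algorithm solves
$$\min_\alpha\|w\|^2,\quad w=\sum_i\alpha_i\Phi(X_i),\quad\text{subject to }0\le\alpha_i\le\frac1{\nu\ell},\ \ \sum_i\alpha_i=1.\tag1$$
The solution is almost surely unique. Put $U(x)=(w\cdot\Phi(x))$. A feasible $\alpha$ is optimal if and only if some offset $\rho$ satisfies
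$$\alpha_i>0\Rightarrow U(X_i)\le\rho,\qquad\alpha_i<\tfrac1{\nu\ell}\Rightarrow U(X_i)\ge\rho.\tag2$$
Our results hold for any choice of such an offset.

The estimated region is $R=\{U\ge\rho\}$, and its *false alarm rate* is $1-P(R)$. Training points with $\alpha_i>0$ are *SVs*, and those with $U(X_i)<\rho$ are *outliers*. There are at most $\nu\ell$ outliers.

We let $N\to\infty$ and $\ell=\ell_N\to\infty$ in one of two models. By translation invariance, we take $P$ to have mean zero.

* **Model I (independent coordinates).** $P=\mu^{\otimes N}$, where $\mu$ is a fixed non-atomic distribution on $[-D,D]$ with variance $v$. The width $c=c_N$ is any deterministic sequence bounded below by some $c_0>0$.
* **Model L (log-concave).** $P$ has density $e^{-V}$, where $V\in C^2$ and $\kappa_1I\preceq\nabla^2V\preceq\kappa_2I$. The positive numbers $\kappa_1,\kappa_2,c$ do not depend on $N$.

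**Definition 1** *The* Sinkhorn potential *of $P$ is the function $T$ satisfying*
$$e^{-T(x)}=\int k(x,y)e^{T(y)}\,dP(y).\tag3$$
*We write $K(x,y)=e^{T(x)+T(y)}k(x,y)$, $H=2\int T\,dP$ and $\sigma^2=\operatorname{Var}_PT$.*

Existence and uniqueness are recalled in Appendix A. Equation (3) says that $K$ is doubly stochastic with respect to $P$. Moreover,
$$H=\min\Big\{\tfrac1c\mathbf E\|X-X'\|^2+I(X;X'):\ X\sim P,\ X'\sim P\Big\},\tag4$$
where $I$ is mutual information. The potential enters the SVM as follows.

**Proposition 2 (Factorization)** *The vector $\psi=\int e^{T(y)}\Phi(y)\,dP(y)$ has unit length, and $(\psi\cdot\Phi(x))=e^{-T(x)}$. Let $A=(w\cdot\psi)$, $\beta_i=\alpha_ie^{-T(X_i)}/A$ and $M=\sum_i\beta_iK(X_i,\cdot)$. Then $\sum_i\beta_i=\int M\,dP=1$, and*
$$U=Ae^{-T}M,\qquad\sum_{ij}\beta_i\beta_jK(X_i,X_j)=\frac{\|w\|^2}{A^2},\tag5$$
$$\max\Big\{A^2,\sum_i\alpha_i^2\Big\}\le\|w\|^2\le\rho.\tag6$$

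Thus $R$ is close to a sublevel set of $T$ provided that $\ln M$ fluctuates much less than $T$.

## 4 Theory

We first treat narrow kernels, for which $\sigma\to\infty$ (Theorem 3), and then wide kernels, for which $\sigma$ is bounded (Theorem 4). Corollaries 5 and 6 give the consequences for sample size and shape. In Model L we have $\sigma\asymp\sqrt N$, and in Model I we have $\sigma\asymp\sqrt N/c$.

Convergence in probability, $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to the training sample.

**Theorem 3 (Narrow Kernels)** *Consider Model L, or Model I with $c=o(\sqrt N)$. Choose $q$ with $P(T>q)=\nu$, and set*
$$p=P\big(T>\tfrac12\ln\ell\big),\qquad t=\min\big\{q,\tfrac12\ln\ell\big\},\qquad S=\{T\le t\}.$$

*(i) $P(R\,\triangle\,S)\to0$ in probability. In particular, the false alarm rate is $\max\{\nu,p\}+o_{\mathbb P}(1)$.*

*(ii) With $o_{\mathbb P}(\ell)$ exceptions, the SVs are exactly the training points outside $S$.*

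*(iii) The fraction of outliers tends in probability to $\nu$ if $\limsup p<\nu$, and to $0$ if $\liminf p>\nu$.*

*(iv) If $\limsup p<1$, then*
$$-\ln\|w\|^2=2t+o_{\mathbb P}(\sigma),\qquad\int\Big|\ln\frac U\rho-(t-T)\Big|\,dP=o_{\mathbb P}(\sigma).$$

As $\ell$ increases, the machine passes through three phases. At first it rejects almost everything. It then accepts $\{T\le\frac12\ln\ell\}$, a region independent of $\nu$. Once this region has mass $1-\nu$, it stops growing, and the fraction of outliers jumps from $0$ to $\nu$.

Let $z_\nu$ be the upper $\nu$-quantile of a standard normal variable $Z$. In the last phase of Model I, part (iv) reads
$$-\ln\|w\|^2=H+2\sigma z_\nu+o_{\mathbb P}(\sigma).$$
This has the form of the second-order equipartition property of Strassen (1962), with $\|w\|^{-2}$ in place of the size of the smallest set of mass $1-\nu$.

For wide kernels, the transition is gradual. Write $[u]=\min\{\max\{u,0\},1/\nu\}$. For $\sigma_0\ge0$, let $g(z)=(1-e^{-\sigma_0z})/\sigma_0$, read as $g(z)=z$ if $\sigma_0=0$.

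**Theorem 4 (Wide Kernels)** *In Model I, suppose that*
$$\sigma\to\sigma_0\in[0,\infty),\qquad r_N:=\frac{\ell\sigma}{e^H-1}\to r\in[0,\infty].$$
*If $0<r<\infty$, there is a unique pair $s>0$, $\tau\in\mathbb R$ such that $h(z)=[s(g(z)-g(\tau))]$ satisfies*
$$\mathbf Eh(Z)=1,\qquad s=r\,\mathbf E\big(h(Z)e^{-\sigma_0Z}\big),\tag7$$
*and this pair has $\tau<z_\nu$. Put $\tau=-\infty$ if $r=0$, and $\tau=z_\nu$ if $r=\infty$.*

*Let $S=\{T\le H/2+\sigma\tau\}$. Then $P(R\,\triangle\,S)\to0$ in probability, and Theorem 3(ii) holds for this $S$. The false alarm rate and the fraction of SVs tend in probability to $\Pr(Z>\tau)$. The fraction of outliers tends in probability to $0$, $\Pr(h(Z)=1/\nu)$ or $\nu$, according as $r=0$, $0<r<\infty$ or $r=\infty$.*

**Corollary 5 (Sample Size)** *In Model I, the following conditions are necessary and sufficient for the false alarm rate to tend to $\nu$ in probability.*

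*(i) For $c=o(\sqrt N)$: $\ \ln\ell\ge H+2\sigma z_\nu-o(\sigma)$.*

*(ii) For $c=\Omega(\sqrt N)$: $\ \ell/\ell^*\to\infty$, where $\ell^*=\dfrac c{\sqrt N}\big(e^{2vN/c}-1\big)$.*

Polynomially many points therefore suffice exactly when $c=\Omega(N/\ln N)$. For $c=\Omega(N)$, the critical size is of order $\sqrt N$. This economy comes at the expense of the kernel's flexibility.

**Corollary 6 (Reduction to a Ball)** *Let $P$ be as in Model I, and let $c_N>0$ be any sequence of widths. If $\ln\ell=o(N)$, there are deterministic Euclidean balls $B_N$, centred at the mean and possibly of radius zero, such that $P(R\,\triangle\,B_N)\to0$ in probability.*

## 5 Examples

Let $P$ be Gaussian with covariance $\Sigma$, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$, and fix $c$. Substituting a quadratic function into (3) gives $T(x)=x^\top Bx+\text{const}$, where
$$B=\frac Ic+\frac{\Sigma^{-1}}4-\Big(\frac I{c^2}+\frac{\Sigma^{-2}}{16}\Big)^{1/2}.$$
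By Theorem 3, the SVM estimates an ellipsoid with matrix $B$, whereas the minimum volume ellipsoid has matrix $\Sigma^{-1}$.

The two quadratic forms are asymptotically jointly normal, with correlation $\operatorname{tr}(B\Sigma)/\sqrt{N\operatorname{tr}((B\Sigma)^2)}$. The eigenvalues of $B\Sigma$ are a strictly increasing function of those of $\Sigma$. Hence the two ellipsoids of mass $1-\nu$ differ by a non-vanishing mass whenever the empirical variance of the spectrum of $\Sigma$ stays away from zero.

For $\Sigma=I$ and $c=2$, one finds $H\approx0.623N$ and $2\sigma\approx0.540\sqrt N$. One might expect the critical size to be $1/\mathbf Ek(X_1,X_2)\approx e^{0.549N}$, where the expected off-diagonal sum of a row of the kernel matrix equals its diagonal entry. This guess is too small by an exponential factor.

Handwritten digits fit neither of our models, but Table 1 of Schölkopf et al. (2001) shows a qualitatively similar transition. For $\nu$ from 1% to 3%, the fraction of SVs stays at 10.0% and there are almost no outliers. For large $\nu$, both fractions are close to $\nu$.

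## 6 Discussion

The vector $\psi$ has a geometric meaning. If $u$ is a unit vector with $(u\cdot\Phi(x))>0$ almost everywhere, Jensen's inequality gives
$$\int\ln\frac{(u\cdot\Phi(x))}{(\psi\cdot\Phi(x))}\,dP(x)\le\ln(u\cdot\psi)\le0.$$
So $\psi$ maximizes the geometric mean of the margins. In our models, the SVM makes asymptotically the same decisions as a hyperplane with this normal, for every $\nu$ and $\ell$. These two parameters only set the threshold. In particular, the regions for different $\nu$ become nested up to sets of vanishing mass.

The results compare regions under $P$, so they do not describe decisions far from the typical data. Rates of convergence remain open, as does the case of shrinking widths with exponentially large samples.

## A Supplementary Material for Sec. 3

Constants denoted by $C$ or implicit in $O(\cdot)$ never depend on $N$ or $\ell$. In Model I they are uniform in $c\ge c_0$.

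**Existence of the potential.** We use the following standard result (Nutz, 2022, Theorem 4.2). If $P$ has finite second moments, there are $f_1,f_2\in L^1(P)$ such that $k(x,y)e^{f_1(x)+f_2(y)}dP(x)dP(y)$ has both marginals equal to $P$. They are unique up to opposite additive constants, and the minimum in (4) equals $\int(f_1+f_2)\,dP$.

By symmetry and uniqueness we may take $f_1=f_2=T$. The right side of (3) is a Gaussian times a Laplace transform. It is finite everywhere: in Model I because the support is compact, and in Model L because its domain of finiteness is convex and has full Lebesgue measure. Hence (3) extends $T$ to a real analytic function on $\mathbb R^N$. This function is not constant, since $\int k(x,y)\,dP(y)\to0$ as $\|x\|\to\infty$.

In Model I, uniqueness gives $T(x)=\sum_n\varphi(x_n)$ and $K(x,y)=\prod_nK_1(x_n,y_n)$, where $\varphi$ and $K_1$ belong to $\mu$. In both models, analyticity shows that the law of $T$ has no atoms, so $q$ exists.

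**Proof (Proposition 2)** Tonelli's theorem and (3) give $(\psi\cdot\Phi(x))=e^{-T(x)}$, and then $\|\psi\|^2=\int e^Te^{-T}dP=1$. Thus $A=\sum_i\alpha_ie^{-T(X_i)}\le\|w\|$, and the identities follow by substitution. Since $k\ge0$ and $k(x,x)=1$, we have $\sum_i\alpha_i^2\le\|w\|^2$. Finally, $\|w\|^2=\sum_i\alpha_iU(X_i)\le\rho$ by (2). ∎

**Lemma 7** *In Model I, uniformly on $[-D,D]$,*
$$|\ln K_1|\le12D^2/c,\qquad\varphi(x)=x^2/c+O(c^{-2}).$$
*Moreover, $\sigma\asymp\sqrt N/c$, and $(T-H/2)/\sigma$ is uniformly sub-Gaussian and converges in law to a standard normal variable.*

**Proof** With $\chi(x)=\varphi(x)-x^2/c$, we have
$$e^{-\chi(x)}=\int e^{2xy/c+\chi(y)}d\mu(y),\qquad\ln K_1(x,y)=\chi(x)+\chi(y)+2xy/c.$$
The first equation gives $|\chi'|\le2D/c$, so $\ln K_1$ has oscillation at most $12D^2/c$. Since $K_1$ has mean one, the bound on $|\ln K_1|$ follows. Setting $x=y$ gives $\chi=O(1/c)$.

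Expanding the first equation and using $\int y\,d\mu=0$ yields $-\chi(x)=\int\chi\,d\mu+O(c^{-2})$. Integration shows that $\int\chi\,d\mu=O(c^{-2})$, and hence $\chi=O(c^{-2})$.

Consequently $c^2\operatorname{Var}\varphi$ is bounded, and it tends to $\operatorname{Var}_\mu(x^2)>0$ as $c\to\infty$. Suppose it tended to zero along a bounded sequence of widths. By the Arzelà–Ascoli theorem, some width would have a potential that is constant on $\operatorname{supp}\mu$. The analytic function $\int k(x,y)\,d\mu(y)$ would then be constant on an infinite compact set, hence everywhere, which is impossible.

Thus $\operatorname{Var}\varphi\asymp c^{-2}$. As $\varphi=O(1/c)$, Hoeffding's inequality and Lindeberg's theorem complete the proof. ∎

For Model L, we use three standard facts about a distribution $P'$ whose negative log-density has Hessian between $\kappa I$ and $\kappa'I$.

* The Poincaré inequality $\operatorname{Var}f\le\kappa^{-1}\mathbf E\|\nabla f\|^2$ holds (Ledoux, 2001).
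* The covariance lies between $I/\kappa'$ and $I/\kappa$, by the Cramér–Rao and Poincaré inequalities. The upper bound does not require $\kappa'<\infty$.
* For every measurable set $F$ (Ledoux, 2001, Sec. 2.2),
$$\int\exp\big(\kappa\operatorname{dist}(x,F)^2/4\big)\,dP'(x)\le1/P'(F).\tag8$$

**Lemma 8** *In Model L, $\|\nabla^2T\|\le C$ and $\sigma\asymp\sqrt N$. Every subsequential limit law of $(T-H/2)/\sigma$ is non-atomic, and its support is an interval.*

**Proof** Let $m_x$ and $\Sigma_x$ be the mean and covariance of the distribution $K(x,y)\,dP(y)$. Differentiating (3) gives
$$\nabla T(x)=\tfrac2c(x-m_x),\qquad\nabla^2T(x)=\tfrac2cI-\tfrac4{c^2}\Sigma_x.$$
The negative log-density of that distribution therefore has Hessian $\nabla^2V(y)+4\Sigma_y/c^2\succeq\kappa_1I$. Hence $\Sigma_x\preceq I/\kappa_1$ for all $x$, which bounds $\nabla^2T$. The same Hessian is then at most $\kappa_3I$, where $\kappa_3=\kappa_2+4/(c^2\kappa_1)$. Thus $\Sigma_x\succeq I/\kappa_3$.

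Let $(X,X')$ have the symmetric law $K\,dP\,dP$. Then $\mathbf E\nabla T(X)=0$ and
$$\mathbf E(X\cdot\nabla T(X))=\tfrac1c\mathbf E\|X-X'\|^2\ge N/(c\kappa_3).\tag9$$
The vector fields $x$, $\nabla T$ and $\nabla V$ have mean zero and bounded Lipschitz constants. By the Poincaré inequality, their squared norms have mean $O(N)$. Applying it again shows that $T$ and all inner products of these fields have variance $O(N)$. In particular, $Y=(T-H/2)/\sqrt N$ is tight.

Let $f$ be smooth with compactly supported derivative. Integration by parts gives $\mathbf E(X\cdot\nabla V)=N$ and
$$\mathbf E\Big(f'(Y)\frac{X\cdot\nabla T}N\Big)=\mathbf E\Big(f(Y)\frac{X\cdot\nabla V-N}{\sqrt N}\Big).$$
By (9) and the variance bounds, $\limsup|\mathbf Ef'(Y)|\le C\|f\|_\infty$. Taking for $f'$ a narrow bump of height one shows that limit laws of $Y$ have no atoms. This also forces $\sigma\asymp\sqrt N$.

Finally,
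$$\operatorname{Var}f(Y)\le\frac{\mathbf E(f'(Y)^2\|\nabla T\|^2)}{\kappa_1N}\le C\big(\mathbf Ef'(Y)^4\big)^{1/2}.$$
If the support of a limit law had a gap, a function $f$ rising from $0$ to $1$ inside the gap would contradict this inequality. ∎

## B Proofs of Sec. 4

The key estimate controls $\ln M$ by the quadratic form in (5). It is deterministic and free of the dimension, so it applies to data-dependent weights.

**Lemma 9** *In either model, let $x_1,\dots,x_m\in\operatorname{supp}P$, and let $\beta$ be a probability vector. Put $M=\sum_i\beta_iK(x_i,\cdot)$ and $\Lambda=\sum_{ij}\beta_i\beta_jK(x_i,x_j)$. Then $\Lambda\ge1$ and*
$$\int|\ln M|\,dP\le C(1+\ln\Lambda),$$
*with $C$ independent of $m$, the points and $\beta$.*

**Proof** The vector $\sum_i\beta_ie^{T(x_i)}\Phi(x_i)$ has squared norm $\Lambda$ and inner product $1$ with $\psi$, so $\Lambda\ge1$. Since $|\ln M|\le2M-\ln M$ and $\int M\,dP=1$, it suffices to bound $-\int\ln M\,dP$. We use the following consequence of Hölder's inequality, valid for $f\ge0$ and $0<\theta<1$:
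$$\mathbf Ef=1,\quad\mathbf Ef^2\le\Lambda\quad\Longrightarrow\quad\mathbf Ef^\theta\ge\Lambda^{-(1-\theta)}.\tag{10}$$

*Model I.* Lemma 7 gives $K_1\ge\eta:=e^{-12D^2/c_0}$. On $\operatorname{supp}\mu$, Mercer's theorem gives $K_1=1+\sum_{j\ge1}\lambda_je_j\otimes e_j$. The kernel $(K_1-\eta)/(1-\eta)$ is doubly stochastic, so $0\le\lambda_j\le1-\eta$.

Set $\theta=1-\sqrt{1-\eta}<\eta$. Then $K_1'=(K_1-\theta)/(1-\theta)$ is positive and doubly stochastic. Its eigenvalues $\lambda_j'=\lambda_j/(1-\theta)$ satisfy $\lambda_j'^2\le\lambda_j$. Define
$$f=\sum_i\beta_i(K_1')^{\otimes N}(x_i,\cdot).$$
Clearly $\int f\,dP=1$. Put $e_0=1$ and $\lambda_0=\lambda_0'=1$. Both $\int f^2dP$ and $\Lambda$ are sums, over multi-indices $(j_1,\dots,j_N)$, of the squares $\big(\sum_i\beta_i\prod_ne_{j_n}(x_{i,n})\big)^2$. The coefficients are $\prod_n\lambda_{j_n}'^2$ and $\prod_n\lambda_{j_n}$, respectively. Hence $\int f^2dP\le\Lambda$.

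Furthermore, $M=Q^{\otimes N}f$, where $Qf=(1-\theta)f+\theta\int f\,d\mu$. The reverse hypercontractive inequality
$$\int\ln(Q^{\otimes N}f)\,dP\ge\frac1\theta\ln\int f^\theta dP\tag{11}$$
and (10) now give $-\int\ln M\,dP\le\frac{1-\theta}\theta\ln\Lambda$.

For completeness, we verify this case of the inequality of Mossel et al. (2013). For $u>0$ and $\bar u=(1-\theta)u+\theta$,
$$\ln\bar u+\theta(u-1)\ge(u^\theta-1)/\theta.$$
Indeed, equality holds at $u=1$, and the difference has derivative $(1-\theta)/\bar u+\theta-u^{\theta-1}$. By the inequality of arithmetic and geometric means, this is at least $(1-\theta)/u+\theta-u^{\theta-1}\ge0$ for $u\ge1$, and at most $1/\bar u-u^{\theta-1}\le0$ for $u\le1$.

For $N=1$, normalize $\int f\,d\mu=1$, substitute $u=f$, integrate, and use $a-1\ge\ln a$. For general $N$, apply this case to the first coordinate. Concavity of the $L^\theta$ quasi-norm in that coordinate gives $\|Q^{\otimes(N-1)}f\|_\theta\ge Q^{\otimes(N-1)}\|f\|_\theta$, and (11) follows by induction.

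*Model L.* The function $\gamma_x=e^{T(x)}\Phi(x)\psi$ is a probability density on $\mathbb R^N$, and $\int\gamma_x\,dP(x)=\psi^2$. Set $f=\sum_i\beta_ie^{T(x_i)}\Phi(x_i)/\psi$. Then, integrating against Lebesgue measure,
$$\int f\gamma_x=M(x),\qquad\int f\psi^2=1,\qquad\int f^2\psi^2=\Lambda.$$
Completing the square and using Lemma 8, we obtain
$$\int\frac{\gamma_y^2}{\gamma_x}=\exp\Big(2T(y)-T(x)-T(2y-x)+\tfrac4c\|x-y\|^2\Big)\le e^{C\|x-y\|^2}.$$
For $u(y)=\int\sqrt f\,\gamma_y$, the Cauchy–Schwarz inequality therefore gives
$$u(y)^2\le M(x)e^{C\|x-y\|^2}.\tag{12}$$

Taking $x=y$ shows that $\int u^2dP\le1$, while $\int u\,dP\ge\Lambda^{-1/2}$ by (10). For $F=\{u\ge\frac12\Lambda^{-1/2}\}$, it follows that $\Lambda^{-1/2}\le\frac12\Lambda^{-1/2}+P(F)^{1/2}$, so $P(F)\ge1/(4\Lambda)$. By (12),
$$-\ln M(x)\le\ln(4\Lambda)+C\operatorname{dist}(x,F)^2.$$
Finally, (8) and Jensen's inequality give $\int\operatorname{dist}(x,F)^2dP\le(4/\kappa_1)\ln(4\Lambda)$. ∎

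**Proof (Theorem 3)** It suffices to argue along subsequences. By Lemmas 7 and 8, $\sigma\to\infty$, and we may assume that
$$P(T>t_u)\to G(u),\qquad t_u:=H/2+\sigma u,$$
where the tail function $G$ is continuous, and strictly decreasing wherever $0<G<1$. We may also assume $(\frac12\ln\ell-H/2)/\sigma\to y\in[-\infty,\infty]$.

Let $G(z)=\nu$ and $\tau=\min\{y,z\}$. Then $p\to G(y)$ and $(t-H/2)/\sigma\to\tau$. The argument for (i) below is unchanged if the parameter in (1) merely converges to $\nu$, which we shall use in (ii).

*Two comparison inequalities.* For fixed real $u$, put
$$I_u=\{i:T(X_i)>t_u\},\qquad w_u=\frac1\ell\sum_{i\in I_u}\Phi(X_i).$$
Then $|I_u|/\ell\to G(u)$ in probability. For $i,j\in I_u$ we have $k(X_i,X_j)\le e^{-2t_u}K(X_i,X_j)$. Since $\mathbf EK(X_i,X_j)=1$ for $i\ne j$,
$$\|w_u\|^2=|I_u|/\ell^2+O_{\mathbb P}(e^{-2t_u}).\tag{13}$$

Let $J_u$ be the number of indices in $I_u$ which are not outliers. As $U>0$, (6) gives $\rho J_u/\ell\le(w\cdot w_u)\le\sqrt\rho\,\|w_u\|$. Therefore
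$$\rho\,(J_u/\ell)^2=O_{\mathbb P}(1/\ell+e^{-2t_u}).\tag{14}$$

If $y<u<z$, uniform weights on $I_u$ are feasible with probability tending to one, and $\ell e^{-2t_u}\to0$. By optimality and (13), $\ell\|w\|^2\le1/G(u)+o_{\mathbb P}(1)$. Letting $u\downarrow y$ and using (6), we get
$$\ell\sum_i\alpha_i^2\le1/G(y)+o_{\mathbb P}(1)\qquad\text{if }y<z.\tag{15}$$

*Ad (i) and (iv).* First suppose $G(y)=1$. By (5) and (6), every $x\in R$ satisfies $e^{-T(x)}M(x)\ge\sqrt\rho\ge\ell^{-1/2}$. Markov's inequality for $M$ gives
$$P(R)\le P\big(T\le\tfrac12\ln\ell+\ln\sigma\big)+1/\sigma\to0.$$
As $P(S)\to0$ too, (i) follows.

Now suppose $G(y)<1$. Then $\tau$ is finite and $\nu\le G(\tau)<1$. Fix $\delta>0$. There are at most $\nu\ell$ outliers, so $J_{\tau-\delta}/\ell\ge G(\tau-\delta)-\nu-o_{\mathbb P}(1)$, where $G(\tau-\delta)>\nu$. Since $\tau-\delta<y$, (14) yields
$$\rho=O_{\mathbb P}(e^{-2t_{\tau-\delta}}).\tag{16}$$

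On the other hand,
$$\sum_{i\in I_{\tau+\delta}}\alpha_i\le\min\Big\{\frac{|I_{\tau+\delta}|}{\nu\ell},\ \Big(|I_{\tau+\delta}|\sum_i\alpha_i^2\Big)^{1/2}\Big\}.$$
If $\tau=z$, the first bound tends to $G(z+\delta)/\nu<1$. If $\tau=y<z$, then by (15) the second is asymptotically at most $(G(y+\delta)/G(y))^{1/2}<1$. In both cases there is a constant $\omega>0$ such that, with probability tending to one, the points with $T\le t_{\tau+\delta}$ carry weight at least $\omega$. On that event,
$$A\ge\omega e^{-t_{\tau+\delta}}.\tag{17}$$

Since $A^2\le\|w\|^2\le\rho$ and $\delta$ is arbitrary, (16) and (17) show that each of these three quantities has logarithm $-2t+o_{\mathbb P}(\sigma)$. By (5) and Lemma 9, $\int|\ln M|\,dP=o_{\mathbb P}(\sigma)$. The identity
$$\ln(U/\rho)=\ln(A/\rho)-T+\ln M$$
now proves (iv). Markov's inequality then gives
$$P(R\,\triangle\,S)\le P(|T-t|\le\delta\sigma)+o_{\mathbb P}(1),$$
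and (i) follows from the continuity of $G$.

*Ad (ii).* Delete $X_1$ and solve (1) with the same bound $1/(\nu\ell)$. This corresponds to the parameter $\nu\ell/(\ell-1)\to\nu$. Let $U'$ be the resulting expansion, and $\rho'$ its smallest admissible offset.

If $U'(X_1)\ge\rho'$, the reduced solution extended by zero satisfies (2), so $\alpha_1=0$. Conversely, if $\alpha_1=0$, then $U'=U$ and $U'(X_1)\ge\rho\ge\rho'$. Thus $X_1$ is an SV exactly when it lies outside $R'=\{U'\ge\rho'\}$. As $X_1$ is independent of $R'$, the expected fraction of exceptions in (ii) equals $\mathbf EP(R'\triangle S)$. This tends to zero by (i).

*Ad (iii).* If $y>z$, fix $u\in(z,y)$. Since $\ln\rho=-2t_z+o_{\mathbb P}(\sigma)$, (14) gives $J_u=o_{\mathbb P}(\ell)$. The fraction of outliers thus lies between $G(u)-o_{\mathbb P}(1)$ and $\nu$. Now let $u\downarrow z$.

If $y<z$, the number of SVs is $n=\ell(G(y)+o_{\mathbb P}(1))$ by (ii). From (15),
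$$\sum_{i:\,\alpha_i>0}(\alpha_i-1/n)^2=\sum_i\alpha_i^2-1/n=o_{\mathbb P}(1/\ell).$$
Every outlier contributes $(1/(\nu\ell)-1/n)^2$, which is of order $\ell^{-2}$ because $G(y)>\nu$. Hence there are $o_{\mathbb P}(\ell)$ outliers. ∎

**Proof (Theorem 4)** *The limiting equations.* For fixed $s>0$, $\mathbf Eh(Z)$ decreases continuously and strictly from $1/\nu$ to $0$ as $\tau$ increases. So the first equation of (7) determines a function $h_s$, continuously in $s$.

For $s'>s$, the difference $h_{s'}-h_s$ has mean zero, and is first nonpositive and then nonnegative as a function of $z$. Hence $\mathbf E(h_s(Z)e^{-\sigma_0Z})$ is nonincreasing in $s$. It also lies between two positive constants, so the second equation has exactly one solution. Finally, $1=\mathbf Eh(Z)<\Pr(Z>\tau)/\nu$, which gives $\tau<z_\nu$.

*The kernel matrix.* Add independent test points $X_{\ell+1},\dots,X_{2\ell}$ with weights $\alpha_i=0$. Define a $2\ell\times2\ell$ matrix by $\Gamma_{ii}=0$ and $\Gamma_{ij}=(K(X_i,X_j)-1)/\sigma$ for $i\ne j$. We claim that $\|\Gamma\|=o_{\mathbb P}(\ell)$.

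By Lemma 7, $K(X_1,X_2)$ is a product of $N$ independent factors $1+O(1/c)$ of mean one. Its partial products form a martingale. Since $N/c^2$ is bounded, the increments have $L^4$ norm at most $(C/c)(1+C/c^2)^{N/4}=O(1/c)$. Burkholder's inequality gives $\|K-1\|_{L^4}=O(\sqrt N/c)=O(\sigma)$.

By the tensor product expansion, the integral operator with kernel $K-1$ has norm $\max_{j\ge1}\lambda_j\le\|K_1-1\|_\infty=O(1/c)$. After division by $\sigma$, it has operator norm $O(N^{-1/2})$ and bounded Hilbert–Schmidt norm. Its fourth power therefore has trace $O(1/N)$.

In $\mathbf E\operatorname{tr}\Gamma^4$, each term with four distinct indices equals this trace. The other $O(\ell^3)$ terms are bounded, by Hölder's inequality. Thus $\mathbf E\operatorname{tr}\Gamma^4=O(\ell^4/N+\ell^3)$, proving the claim.

*The optimality conditions.* Put
$$Z_i=\frac{T(X_i)-H/2}\sigma,\quad a_i=e^{-\sigma Z_i},\quad g_i=\frac{1-a_i}\sigma,\quad h_i=\ell\alpha_i,\quad\bar A=\frac1\ell\sum_ih_ia_i,$$
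and define $b$ by $\rho=e^{-H}\bar A(1-\sigma b)$. For $i\ne j$, we have $k(X_i,X_j)=e^{-H}a_ia_j(1+\sigma\Gamma_{ij})$. Separating the diagonal term gives the exact identity
$$U(X_i)-\rho=\frac{e^{-H}\sigma}{r_N}(h_i-\xi_i),\qquad\xi_i=r_N\big(\bar A(g_i-b)-\varepsilon_i\big),\tag{18}$$
where
$$\varepsilon_i=\alpha_ig_i(1+a_i)+a_i\sum_j\Gamma_{ij}a_j\alpha_j.$$
By (2) and (18), $h_i=[\xi_i]$ for $i\le\ell$. A training point is an SV exactly when $\xi_i>0$, and an outlier exactly when $\xi_i>1/\nu$. A test point is rejected exactly when $\xi_i>0$.

By Lemma 7, each moment of $a_i$, $1/a_i$ and $g_i$ is bounded. Since $\alpha_i\le1/(\nu\ell)$,
$$\frac1\ell\sum_{i\le2\ell}|\varepsilon_i|\le O_{\mathbb P}(1/\ell)+\frac{\|\Gamma\|}{\nu\ell}\cdot\frac1\ell\sum_{i\le2\ell}a_i^2=o_{\mathbb P}(1).\tag{19}$$

*Passage to the limit.* In each half of the sample, the empirical law of the $Z_i$ converges in probability to the standard normal law. The empirical second moments of $a_i$, $1/a_i$ and $g_i$ converge to finite limits. Passing to a subsequence, we may assume that these statements and (19) hold almost surely. Fix such a realization.

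The bound $h_i\le1/\nu$ and Jensen's inequality give
$$\nu\Big(\frac1\ell\sum_{i\le\ell}\frac1{a_i}\Big)^{-1}\le\bar A\le\frac1{\nu\ell}\sum_{i\le\ell}a_i.$$
Consider any further subsequence along which $\bar A\to A_*\in(0,\infty)$ and $b\to b_*\in[-\infty,\infty]$. Recall that the training values $h_i=[\xi_i]$ have average one.

* If $0<r<\infty$, then $b_*$ is finite, since otherwise that average would tend to $0$ or $1/\nu$. By (19), $h(z)=[rA_*(g(z)-b_*)]$ satisfies $\mathbf Eh(Z)=1$ and $A_*=\mathbf E(h(Z)e^{-\sigma_0Z})$. Uniqueness in (7) gives $rA_*=s$ and $b_*=g(\tau)$.
* If $r=\infty$, then outside a set of $o(\ell)$ indices, $|\xi_i|\to\infty$ and $\xi_i$ has the sign of $g_i-b_*$. Hence $\Pr(g(Z)>b_*)=\nu$, that is, $b_*=g(z_\nu)$.
* If $r=0$, the average of $|\xi_i+r_N\bar Ab|$ tends to zero. Thus $[-r_N\bar Ab]\to1$, so $\xi_i\to1$ outside a set of $o(\ell)$ indices.

In each case, the conditions $\xi_i>0$ and $Z_i>\tau$ agree for all but $o(\ell)$ indices, and the fraction with $\xi_i>1/\nu$ has the stated limit. Applied to the training points, this proves the claims about SVs and outliers. The expected fraction of disagreements among the test points is $\mathbf EP(R\,\triangle\,S)$, which therefore tends to zero. ∎

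**Proof (Corollary 5)** In case (i), Theorem 3 gives the criterion $\limsup p\le\nu$. By the central limit theorem in Lemma 7, this is the stated condition.

In case (ii), Theorem 4, applied along subsequences, gives the criterion $r_N\to\infty$. By Lemma 7, $\sigma\asymp\sqrt N/c$ and $H=2vN/c+O(N/c^2)$. The error term is bounded and is $o(N/c)$, so $e^H-1\asymp e^{2vN/c}-1$. Hence $r_N\asymp\ell/\ell^*$. ∎

**Proof (Corollary 6)** We show that the infimum of $\mathbf EP(R\,\triangle\,B)$ over centred balls $B$ tends to zero. Along a subsequence, either $c\le c_1<\infty$ or $c\to\infty$.

In the first case, use $\rho\ge1/\ell$, $\alpha_i\le1/(\nu\ell)$ and Markov's inequality to get
$$\mathbf EP(R)\le\frac\ell\nu\Big(\iint e^{-(x-y)^2/c_1}d\mu(x)\,d\mu(y)\Big)^N\to0.$$
So the ball of radius zero suffices.

In the second case, Theorem 3 or 4 applies along a further subsequence, and $R$ agrees with a deterministic sublevel set of $T$ up to mass $o_{\mathbb P}(1)$. By Lemma 7, $T(x)-\|x\|^2/c$ has variance $O(N/c^4)=o(\sigma^2)$, while $(T-H/2)/\sigma$ has a continuous limit law. Every sublevel set of $T$ therefore agrees with a sublevel set of $\|x\|^2$ up to mass $o(1)$, uniformly in the level. ∎
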